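\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathcal{E}(n,\alpha,\beta)}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pay-Your-Bid Mechanisms That Always Allocate:\\
Tight Revenue Bounds under Uncertain Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mirrokni, Muthukrishnan and Nadav proposed to sell an item without reserve
prices by charging buyers their bids and randomizing the allocation. They
analyzed this approach under complete information. We determine its worst-case
revenue, up to constant factors, when buyers have private values, may be absent,
and have finitely many, arbitrarily correlated types.

Suppose there are at most $n$ buyers, and the expected highest value is at most
$\beta\ge2$ times the second-price revenue. In mixed Bayes--Nash equilibrium, the
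best winners-pay mechanism that always allocates loses a worst-case factor of
$\Theta(n\ln(1+\beta/n))$ to the second-price auction. For all-pay mechanisms the
factor is $\Theta(\sqrt n+n\ln(1+\beta/n))$. The lower bounds hold for the best
equilibrium of every allocation rule, even one designed for the prior. The upper
bounds hold for all equilibria of a rule that knows only $n$ and $\beta$. Taking
as benchmark the highest value, capped at $\alpha$ times the second, adds
$\Theta(\ln\alpha)$ to both factors. We also show that a quasi-proportional rule
is optimal up to a constant when $\beta\ge\max\{n^2,\alpha\}$, and that for
independent types the winners-pay factor falls to $O(\ln(\alpha\beta))$.
\end{abstract}

\section{Introduction}

Two advertisers, $A$ and $B$, each value an ad slot at $100$. Advertiser $A$
always takes part in the auction. Advertiser $B$ takes part with probability
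$1/100$, and $A$ cannot tell when. The second-price auction has expected revenue
$1$. Suppose instead that both pay their bids, and the slot is awarded with
probabilities proportional to the bids. The equilibrium revenue is then below
$0.02$. With probabilities proportional to the square roots of the bids it is
about $0.08$. The reason is that $A$ pays her bid even when she is alone, so she
bids little, and then $B$ need not bid much either. Can a better allocation rule
recover the revenue? What happens with more advertisers?

These lotteries are the \emph{quasi-proportional} mechanisms of Mirrokni,
Muthukrishnan and Nadav~\cite{MMN}. They use no prior, always allocate the item,
and charge bids, either to everybody (\emph{all-pay}) or only to the winner
(\emph{winners-pay}). All of the design goes into the allocation rule. With two
completely informed buyers whose values are far apart, they can earn much more
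than the second price. In display advertising, however, the set of interested
buyers changes with the user, and buyers know different things about that user.
We ask how much any choice of allocation rule can achieve in such a market.

\paragraph{Prior-free Revenue with Pay-Your-Bid Mechanisms.}
Two problems were left open in~\cite{MMN}: to earn a constant fraction of the
highest value, and to keep the revenue from deteriorating as buyers are added.
The closest later work is by Nguyen and Vojnovi\'c~\cite{NV1,NV2}. They showed
that truthful auctions, and a broad class of non-truthful ones, must lose a factor
logarithmic in the ratio of the two highest values, and they gave matching
auctions. Wen, Bax and Li~\cite{WBL} studied the choice of the weight function.
Under complete information, the standard formats earn a constant fraction of the
second price: $1/2$ for mixed equilibria of the all-pay auction~\cite{CST}, and
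$1-2/e$ even for coarse equilibria of the first-price auction~\cite{FLN}.

With independent private values and a known prior, winners-pay mechanisms can
implement the optimal auction~\cite{HT}. For independent regular distributions,
the first-price auction is approximately optimal given reserve prices or duplicate
bidders~\cite{HHT}. It is also known that asymmetry~\cite{MR} and signals about
rivals~\cite{FM} can make it earn less than the second-price auction, and that
correlation can make the all-pay auction inefficient~\cite{CMV}. Bergemann, Brooks
and Morris~\cite{BBM} and Zhang~\cite{Z} minimize the revenue of standard auctions
over information structures. These negative results concern particular allocation
rules, which leaves two questions.

\medskip\noindent{\bf 1.} Under uncertain competition, what fraction of the
second-price revenue can \emph{some} pay-your-bid mechanism guarantee while always
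allocating the item?

\medskip\noindent{\bf 2.} Is the deterioration with many buyers a defect of
quasi-proportional rules, or is it shared by all rules?

\medskip\noindent{\bf Our Contribution.}
We consider private values, finite and arbitrarily correlated types, possibly
absent buyers, and mixed Bayes--Nash equilibria. Let $v_{(1)}\ge v_{(2)}$ be the
two highest values. Our benchmark is
$C_\alpha=\E\min\{v_{(1)},\alpha v_{(2)}\}$ for $\alpha\ge1$. For $\alpha=1$ it is
the second-price revenue. Under complete information and
$\alpha=v_{(1)}/v_{(2)}$, it is the highest-value benchmark of~\cite{MMN}. We
measure the scarcity of competition by a number $\beta\ge2$ with
$\E v_{(1)}\le\beta C_\alpha$.

\medskip\noindent{\bf 1.} We prove that winners-pay mechanisms that always allocate
lose a worst-case factor of order
\[
\ln\alpha+n\ln(1+\beta/n)
\]
against $C_\alpha$, and that for all-pay mechanisms a term $\sqrt n$ is added.
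The rule may be asymmetric, non-monotone and tailored to the prior, and the seller
may select the equilibrium. In particular, for $\beta\ge n$ no modification of the
allocation rule avoids a loss linear in $n$.

\medskip\noindent{\bf 2.} We show that these bounds are tight.

{\bf 2.1.} A simple rule that knows only $n,\alpha,\beta$ has equilibria, and
matches the bounds in all of them. A version that knows only $n$ loses a further
factor $O_\epsilon(\ln^\epsilon(\alpha\beta))$.

{\bf 2.2.} When $\beta\ge\max\{n^2,\alpha\}$, the quasi-proportional rule with a
suitable exponent already matches them.

{\bf 2.3.} The dependence on $n$ requires correlation. For independent types, our
winners-pay mechanism loses only $O(\ln(\alpha\beta))$, for any number of buyers.

\medskip
The term $\ln\alpha$ is the familiar loss of truthful auctions~\cite{LTY,NV1}, and
we claim no novelty for it. Truthful auctions lose nothing more
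(Remark~\ref{rem:truthful}), so the other terms are the cost of charging bids.
Our rule builds on the suggestion in~\cite{MMN} to randomize between the top two
bids, and on the logarithmic randomization of~\cite{LTY,NV1}. Summing unilateral
deviations is the method of~\cite{ST,HHT}. Mehta~\cite{Me} used a crowd of bidders
to defeat randomization in a different problem, the welfare of truthful auctions
with auto-bidders.

\section{Preliminaries}

One item is offered to $n\ge2$ risk-neutral buyers. An \emph{environment} consists
of a finite set of types for each buyer and a joint distribution of types, known
to the buyers. Buyer $i$ observes her own type, which determines her value
$v_i\ge0$. A type of value $0$ is \emph{absent}: it does not bid, win or pay. Each
present buyer submits a bid $b_i\ge0$.

An \emph{allocation rule} gives, for every nonempty set of present buyers, a Borel
map from their bids $b$ to winning probabilities $x_i(b)$ that sum to $1$ over
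that set. Thus a buyer who is alone always wins. The rule is \emph{monotone} if
each $x_i$ is nondecreasing in $b_i$. We use the two payment schemes
of~\cite{MMN}.
\begin{enumerate}
\item {\bf All-pay.} The utility of buyer $i$ is $v_ix_i(b)-b_i$.
\item {\bf Winners-pay.} The utility of buyer $i$ is $(v_i-b_i)x_i(b)$.
\end{enumerate}
An \emph{equilibrium} is a mixed Bayes--Nash equilibrium, and $R$ denotes its
expected revenue. Since bidding $0$ is free, every type has nonnegative
equilibrium utility. So $R$ is at most the expected value of the winner.

For $\alpha\ge1$ put
\[
W=\E v_{(1)},\qquad V=\min\{v_{(1)},\alpha v_{(2)}\},\qquad C_\alpha=\E V .
\]
Let $\env$ be the class of environments with $0<W\le\beta C_\alpha$. Define
\[
\Phi(z)=n\ln(1+z/n),\qquad
L=\begin{cases}\ln\alpha+\Phi(\beta)&\text{for winners-pay,}\\
\ln\alpha+\Phi(\beta)+\sqrt n&\text{for all-pay.}\end{cases}
\]
The function $\Phi$ is subadditive, satisfies $\ln(1+z)\le\Phi(z)\le z$, and is at
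least $z\ln2$ for $z\le n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are
absolute unless a subscript says otherwise.

\begin{theorem}\label{thm:main}
Fix $n\ge2$, $\alpha\ge1$, $\beta\ge2$ and one of the two payment schemes.
\begin{enumerate}
\item[(a)] There is an environment in $\env$ in which every equilibrium of every
allocation rule has $R=O(C_\alpha/L)$.
\item[(b)] There is an anonymous, monotone, scale-invariant allocation rule such
that every environment in $\env$ has an equilibrium, and all its equilibria have
$R=\Omega(C_\alpha/L)$.
\end{enumerate}
\end{theorem}

We study two families of rules. The \emph{quasi-proportional rule} with exponent
$\gamma\in(0,1]$ is $x_i=b_i^\gamma/\sum_jb_j^\gamma$, with a uniform lottery if
all bids are $0$. The second family is the one used in part~(b).

\begin{definition}[Leader rule]
Let $g,h$ be nonincreasing probability densities on $[0,\infty)$. Let
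$G(d)=\int_d^\infty g$ and $H(d)=\int_{\max\{d,0\}}^\infty h$, with
$G(\infty)=H(\infty)=0$. Once the bids are in, draw independent $\xi_i$ uniformly
from $[1,2]$. Rank the present buyers by their \emph{scores} $s_i=\xi_ib_i$,
breaking ties by $\xi_i$. The first is the \emph{leader}, with score $s^*$, and the
second is the \emph{runner-up}. A non-leader $i$ has \emph{gap}
$d_i=\ln(s^*/s_i)$, taken to be $\infty$ if $s_i=0$, and wins with probability
\begin{equation}\label{eq:rule}
\frac14\,G(d_i)\,\one[i\text{ is the runner-up}]+\frac1{4n}\,H(d_i-\ln n).
\end{equation}
The leader wins with the remaining probability.
\end{definition}

Fix $\xi$. A non-leader wins with probability at most $\frac14+\frac1{4n}$, and the
leader with probability at least $\frac12+\frac1{4n}$. So \emph{a buyer who becomes
the leader by raising her bid gains at least $1/4$}. A raise that leaves her a
non-leader decreases neither of her terms in~\eqref{eq:rule}. A raise by the leader
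increases none of the other buyers' terms. Hence the rule is monotone for each
$\xi$. The leader bids at least $s^*/2$, so under both payment schemes
\begin{equation}\label{eq:top}
\E s^*\le4R,
\end{equation}
where $s^*=0$ if nobody is present.

\section{An Uncertain Rival: A Warm-up Example}

Two buyers have value $1$. Buyer 1 is always present, and buyer 2 is present with
probability $q\in(0,1)$. Then $W=1$ and $C_1=q$. In the all-pay quasi-proportional
mechanism their utilities are
\[
1-q+q\,\frac{b_1^\gamma}{b_1^\gamma+b_2^\gamma}-b_1
\qquad\text{and}\qquad
\frac{b_2^\gamma}{b_1^\gamma+b_2^\gamma}-b_2 .
\]
Up to a constant, this is the complete-information game with values $q$ and $1$,
solved in~\cite[Section 3]{MMN}. Each utility is concave in the buyer's own bid,
and the first-order conditions give
\[
b_2=\frac{\gamma q^\gamma}{(1+q^\gamma)^2},\qquad b_1=qb_2 .
\]
The larger bid is now collected only with probability $q$, so
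$R=b_1+qb_2=2qb_2$. Since $\gamma q^\gamma\le1/(e\ln(1/q))$, we obtain the
following.

\begin{proposition}
In this environment, the all-pay quasi-proportional mechanism has an equilibrium
with
\[
\frac{R}{C_1}=\frac{2\gamma q^\gamma}{(1+q^\gamma)^2}\le\frac{2}{e\ln(1/q)} .
\]
\end{proposition}

A buyer who expects to be alone thus behaves like a buyer of low value. In
Section~\ref{sec:lower} we make this expectation private, and hide such buyers
among others whose values really are low.

\section{Equilibrium: Deviations and Existence}

We use two kinds of deviation. For $\lambda>1$, the \emph{$\lambda$-raise} replaces
$b_i$ by $\lambda b_i$ if $\lambda b_i\le v_i/2$, and otherwise keeps $b_i$. For
$0<\delta\le1/2$, the \emph{$\delta$-floor} replaces $b_i$ by
$\max\{b_i,\delta v_i\}$. The \emph{gain} from a deviation to $b_i'$ is
$\Delta_i=x_i(b_i',b_{-i})-x_i(b)$. Let $M=W$ for winners-pay and
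$M=\E\sum_iv_i$ for all-pay.

\begin{lemma}\label{lem:dev}
In an equilibrium of a monotone rule, $\E\sum_iv_i\Delta_i$ is at most
$2(\lambda-1)R$ for the $\lambda$-raise, and at most $2\delta M$ for the
$\delta$-floor.
\end{lemma}

\begin{proof}
Let $b_i'\ge b_i$ be any function of the type and bid of buyer $i$ with
$b_i'\le v_i/2$ whenever $b_i'\ne b_i$. Under winners-pay, the deviation changes
her utility by $(v_i-b_i')\Delta_i-(b_i'-b_i)x_i(b)$. This has nonpositive
expectation, and $\Delta_i\ge0$. Summing over buyers gives
\begin{equation}\label{eq:dev}
\E\sum_iv_i\Delta_i\le2\,\E\sum_i(b_i'-b_i)x_i(b).
\end{equation}
Under all-pay, the same holds without the factor $x_i(b)$. Finally, $b_i'-b_i$ is
at most $(\lambda-1)b_i$ for the raise and at most $\delta v_i$ for the floor.\qed
\end{proof}

\begin{lemma}\label{lem:exist}
Leader rules and quasi-proportional rules have an equilibrium in every environment,
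under both payment schemes.
\end{lemma}

\begin{proof}
Both are monotone, give the item to a buyer whose bid is the only positive one, and
are continuous at every nonzero bid vector. For continuity of a leader rule, note
that positive scores are almost surely distinct, and that~\eqref{eq:rule} tends to
$0$ as $d_i\to\infty$. Then apply dominated convergence in $\xi$.

Let $\underline v$ and $\bar v$ be the smallest and largest positive values. Treat
each present type as a player, and restrict bids to $[1/m,\bar v]$. A game with
compact strategy intervals and continuous payoffs has a mixed
equilibrium~\cite{Gl}. Pass to a subsequence of these equilibria that converges
weakly as $m\to\infty$.

We claim that in the limit, the event that at least two buyers are present and all
bid $0$ has probability zero. Otherwise there is $\rho>0$ such that, for every
$\eta>0$ and all large $m$, with probability at least $\rho$ two or more buyers are
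present and all bid below $\eta$. Fix $\delta$, and take
$\eta<\delta\underline v$ so small that a bid $\delta v_i$ wins with probability at
least $3/4$ against bids below $\eta$. One of the present buyers was winning with
probability at most $1/2$, so she gains at least $1/4$ from the $\delta$-floor. The
floor is available in the restricted game, so Lemma~\ref{lem:dev} gives
$\rho\underline v/4\le2\delta M$. This is false for small $\delta$.

Payoffs are therefore almost surely continuous under the limit strategies, and the
equilibrium utilities converge. So does the utility of each fixed bid
$b\in(0,\bar v]$, and hence no such bid is a profitable deviation in the limit. By
monotonicity, bidding $0$ earns at most $b$ more than bidding $b$, for every $b>0$.
So bidding $0$ is not profitable either. Bids above $\bar v$ do no better than
bidding $0$.\qed
\end{proof}

\section{Revenue of Arbitrary Allocation Rules}\label{sec:lower}

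In the first two constructions we give states weights instead of probabilities.
Normalizing the weights divides $R$, $W$, $C_1$ and welfare by the same number.

\subsection{Revenue with Many Buyers}

\begin{theorem}\label{thm:lower}
For all integers $n\ge2$ and $K\ge1$ there is an environment with
$0<W\le12n2^KC_1$ in which every equilibrium of every allocation rule, under either
payment scheme, has
\[
R\le\frac{66}{nK}\,C_1 .
\]
\end{theorem}

\begin{proof}
Let $\theta=1/(nK)$. Each buyer has an absent type, a \emph{low} type of value
$\theta$, and \emph{high} types $1,\dots,K$ of value $1$. The states are as follows.
\begin{itemize}
\item The \emph{busy} state has weight $1$. All buyers are present, with
independent types. Each high type has probability $\theta$, and the low type has
probability $1-1/n$.
\item For each buyer $i$ and each $k\le K$ there is a state of weight $2^k$ in
which $i$ has type $k$ and is alone.
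\end{itemize}
We have $W\le1+n(2^{K+1}-2)\le n2^{K+1}$. In the busy state, exactly two buyers are
high with probability $\frac12(1-1/n)^{n-1}\ge\frac16$. So $C_1\ge1/6$ and
$W\le12n2^KC_1$.

Fix an equilibrium and a buyer $i$. Let $\bar b_k$ be the expected bid of her type
$k$. It is finite, because she pays it when alone. Let $X_k$ and $P_k\le\bar b_k$
be the winning probability and expected payment of this type's strategy in the busy
state. Types are independent in that state, so these numbers do not depend on which
type of $i$ uses the strategy. Let index $K+1$ stand for bidding $0$, and put
$y_k=X_k-P_k$.

The weighted utility of type $k$ from strategy $j$ is
$\theta y_j+2^k(1-\bar b_j)$. She does not prefer $j=k+1$ to $j=k$, so
\[
2^k(\bar b_k-\bar b_{k+1})\le\theta(y_k-y_{k+1}).
\]
Sum over $k=1,\dots,K$. Since $\bar b_{K+1}=0$ and $y_{K+1}\ge0$, we get
$2\bar b_1+\sum_{k=2}^K2^{k-1}\bar b_k\le\theta X_1$. Hence
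\begin{equation}\label{eq:chain}
\bar b_1\le\frac{\theta X_1}2
\qquad\text{and}\qquad
\sum_{k=1}^K2^k\bar b_k\le2\theta X_1 .
\end{equation}

The first inequality makes the strategy of type $1$ attractive to the low type,
which occurs only in the busy state. Let $z_i$ be the low type's winning
probability. Her utility is at most $\theta z_i$, while imitating type $1$ would
give her $\theta X_1-P_1\ge\theta X_1/2$. Thus $X_1\le2z_i$. There is only one item,
so $(1-1/n)\sum_iz_i\le1$, and $\sum_iz_i\le2$.

By~\eqref{eq:chain} and $\theta\le1/2$, the weighted payment of the high types of
buyer $i$ is at most
\[
\sum_{k=1}^K(\theta+2^k)\bar b_k\le\frac54\cdot2\theta X_1\le5\theta z_i .
\]
So all high types together pay at most $10\theta$. The low types pay at most the
value they receive, which is at most $\theta$ in total. Therefore
$R\le11\theta\le66\,C_1/(nK)$.\qed
\end{proof}

\subsection{A Further Loss for All-pay Mechanisms}

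Under all-pay, a bid is wasted when the buyer is alone, and also when she has too
many strong rivals. The second effect causes a loss even when competition is not
scarce.

\begin{theorem}\label{thm:allpay}
For $n\ge4$ there is an environment with $0<W\le2C_1$ and no absent buyers, in which
every equilibrium of every all-pay mechanism has welfare, and hence revenue, at most
$20\,C_1/\sqrt n$. This holds even if the rule may withhold the item.
\end{theorem}

\begin{proof}
Let $\theta=2/\sqrt n\le1$ and $p=2/n=\theta^2/2$. A buyer is high, with value $1$,
or low, with value $\theta$. In the \emph{busy} state, of weight $1$, buyers are
high independently with probability $p$. In the \emph{crowded} state, of weight
$\theta$, all are high. In the busy state, fewer than two buyers are high with
probability $(3-p)(1-p)^{n-1}\le3e^{-2}<1/2$. So $C_1\ge\frac12+\theta$, while
$W\le1+\theta$.

Let the high type of buyer $i$ have expected bid $\bar b_i$, and let it win with
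probability $X_i$ in the busy state and $Y_i$ in the crowded state. Its utility is
nonnegative, so $(p+\theta)\bar b_i\le pX_i+\theta Y_i$. Hence
$\bar b_i\le\theta X_i/2+Y_i$. The low type, which wins with some probability $z_i$,
could imitate it, so
\[
\theta z_i\ge\theta X_i-\bar b_i\ge\theta X_i/2-Y_i .
\]
Since $\sum_iz_i\le1/(1-p)\le2$ and $\sum_iY_i\le1$, we get
$\sum_iX_i\le4+2/\theta$. The low types and the crowded state each contribute at
most $\theta$ to welfare. So welfare is at most
$2\theta+p(4+2/\theta)\le5\theta\le20\,C_1/\sqrt n$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

It suffices to give an environment for each term of $L$, and to use the one for the
largest term. Unused buyers are always absent. Terms bounded by an absolute constant
are covered by two buyers of value $1$, for whom $R\le W=C_\alpha$. Since
$C_1\le C_\alpha$, Theorem~\ref{thm:allpay} covers the term $\sqrt n$.

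Consider $\Phi(\beta)$. If $\beta\ge24n$, apply Theorem~\ref{thm:lower} with
$K=\lfloor\log_2(\beta/(12n))\rfloor$, for which $\Phi(\beta)\le4nK$. If
$48\le\beta<24n$, apply it with $K=1$ and
$\lfloor\beta/24\rfloor\ge\Phi(\beta)/48$ buyers. If $\beta<48$, the term is bounded.

For $\ln\alpha$ we use the standard equal-revenue example. Let
$K=\lfloor\log_2\alpha\rfloor$. Buyer 2 has a single type, of value $1$. Buyer 1 has
a value in $\{1,2,4,\dots,2^K\}$ with $\Pr[v_1\ge2^k]=2^{-k}$. Then
$W=C_\alpha=1+K/2$. Let $X_k$ and $u_k\ge0$ be the winning probability and utility
of her type $2^k$. Imitation gives $u_{k+1}\ge u_k+2^kX_k$, so her expected utility
is at least $\frac12\sum_{k<K}X_k$. The expected value she receives is
$\frac12\sum_{k<K}X_k+X_K$. So she pays at most $1$, as does buyer 2, and
$R\le2$.\qed

\section{Matching Revenue Guarantees}

\subsection{Revenue of the Leader Rule}

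Fix an environment with $C_\alpha>0$, a payment scheme, and an equilibrium of a
leader rule. Let $\kappa\ge1$, $\sigma\ge2$ and $\tau\ge1$ satisfy
\begin{equation}\label{eq:par}
M\le\kappa C_\alpha,\qquad
e^\sigma g(\sigma)\ge32\alpha^2\kappa,\qquad
e^\tau h(\tau)\ge16\kappa/n .
\end{equation}
Since $g,h$ are nonincreasing densities, $g(\sigma)\le1$ and $h(\tau)\le1$.

For an event $F$ depending on types, bids and $\xi$, define its \emph{mass} as
$\E[V\one_F]$. The total mass is $C_\alpha$, and outcomes with $V=0$ can be ignored.
Let $i_1,i_2$ be the buyers with the highest and second-highest values, so that
$v_{i_1}\ge V$ and $v_{i_2}\ge V/\alpha$. We split the outcomes into events on which
$s^*$ is large or one of these buyers gains from a deviation. Gains are computed for
fixed $\xi$. They are nonnegative, and Lemma~\ref{lem:dev} applies to their averages
over $\xi$. All buyers consider the same deviation, so nobody needs to know who
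$i_1$ and $i_2$ are.

\begin{lemma}\label{lem:leader}
The event that $s^*\le V/12$ and $i_1$ is the leader has mass at most
$14R/g(\sigma)+C_\alpha/4$.
\end{lemma}

\begin{proof}
Let $d$ be the runner-up's gap. Suppose $d\le\sigma-1$. The $e$-raise applies to
$i_1$, since $eb_{i_1}\le es^*\le V/2$. It increases $d$ by $1$, so she gains at
least $(G(d)-G(d+1))/4\ge g(\sigma)/4$. By Lemma~\ref{lem:dev}, these outcomes have
mass at most $8(e-1)R/g(\sigma)\le14R/g(\sigma)$.

Suppose $d>\sigma-1$. Use the floor with $\delta=\alpha e^{-\sigma}\le1/32$. It
gives $i_2$ a positive score of at least $e^{-\sigma}V\ge e^{2-\sigma}s^*$. So she
becomes the leader, or the runner-up with gap at most $\sigma-2$. In the second
case, her first term in~\eqref{eq:rule} rises from at most $G(\sigma-1)/4$ to at
least $G(\sigma-2)/4$. In both cases she gains at least $g(\sigma)/4$. By
Lemma~\ref{lem:dev} and~\eqref{eq:par}, these outcomes have mass at most
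$8\alpha\delta M/g(\sigma)\le C_\alpha/4$.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Under~\eqref{eq:par},
\[
C_\alpha\le\left(\frac{28}{g(\sigma)}+
\min\left\{256\kappa,\ \frac{124n}{h(\tau)}\right\}\right)R .
\]
\end{theorem}

\begin{proof}
For the first term of the minimum, let $\delta=1/(32\kappa)$. By~\eqref{eq:top}, the
event $s^*\ge\delta V$ has mass at most $128\kappa R$. If $s^*<\delta V$ and $i_1$
is not the leader, the $\delta$-floor makes her the leader, and she gains at least
$1/4$. These outcomes have mass at most $8\delta M\le C_\alpha/4$.
Lemma~\ref{lem:leader} covers the rest. Thus
$C_\alpha\le128\kappa R+14R/g(\sigma)+C_\alpha/2$.

For the second term, the event $s^*>V/(6n)$ has mass at most $24nR$. Outside it,
Lemma~\ref{lem:leader} covers the outcomes where $i_1$ leads. So suppose that
$s^*\le V/(6n)$ and $i_1$ does not lead, and put $d=d_{i_1}-\ln n$. Any
$\lambda$-raise with $\lambda\le3n$ applies to her. There are three cases.
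\begin{enumerate}
\item $d\le1$. The $3n$-raise makes her the leader. These outcomes have mass at most
$24nR$.
\item $1<d\le\tau$. From the $e$-raise she gains at least
$(H(d-1)-H(d))/(4n)\ge h(\tau)/(4n)$. These outcomes have mass at most
$14nR/h(\tau)$.
\item $d>\tau$. The floor with $\delta=e^{-\tau}/(2n^2)$ gives her a positive score
of at least $3e^{-\tau}s^*/n$. So she becomes the leader, or $d$ falls below
$\tau-1$. Either way she gains at least $h(\tau)/(4n)$. These outcomes have mass at
most $8n\delta M/h(\tau)\le C_\alpha/4$.
\end{enumerate}
Adding up and using $h(\tau)\le1$, we get
$C_\alpha\le62nR/h(\tau)+14R/g(\sigma)+C_\alpha/2$.\qed
\end{proof}

Under all-pay, $M$ can be as large as $nW$. The next lemma shows that a large $M$
itself forces revenue.

\begin{lemma}\label{lem:M}
Every all-pay equilibrium of a leader rule satisfies $M\le2W+128nR$.
\end{lemma}

\begin{proof}
Under the $\frac1{16}$-floor, every non-leader with $v_i>16s^*$ gains at least
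$1/4$. The values of these buyers sum to at least $\sum_iv_i-v_{(1)}-16ns^*$.
Lemma~\ref{lem:dev} and~\eqref{eq:top} give $(M-W-64nR)/4\le M/8$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

For winners-pay let $\kappa=\beta$, so that $M\le\kappa C_\alpha$. For all-pay let
$\kappa=2\beta+128\sqrt n$. In that case either $R\ge C_\alpha/\sqrt n$, and we are
done, or Lemma~\ref{lem:M} gives $M\le\kappa C_\alpha$. Put
\[
\sigma=2\ln(32\alpha^2\kappa),\qquad \tau=2\ln\bigl(16(1+\kappa/n)\bigr),
\]
and let $g$ and $h$ be uniform on $[0,\sigma]$ and $[0,\tau]$. This leader rule is
anonymous, monotone and scale-invariant, and it has equilibria by
Lemma~\ref{lem:exist}. Since $e^t/t\ge e^{t/2}$ for $t>0$, condition~\eqref{eq:par}
holds. Theorem~\ref{thm:upper} gives
\[
C_\alpha/R=O\bigl(\sigma+\min\{\kappa,n\tau\}\bigr)
=O\bigl(\ln\alpha+\Phi(\kappa)\bigr),
\]
where we use $\kappa$ in the minimum if $\kappa\le n$, and $n\tau$ otherwise.
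Finally, $\Phi(2\beta+128\sqrt n)\le2\Phi(\beta)+128\sqrt n$.\qed

\medskip
The rule need not know $\alpha$ or $\beta$.

\begin{corollary}
Fix $n\ge2$ and $\epsilon\in(0,1]$, and let
$g(t)=h(t)=\epsilon(1+t)^{-1-\epsilon}$. For all $\alpha\ge1$ and $\beta\ge2$, under
either payment scheme, every equilibrium of this leader rule in an environment of
$\env$ satisfies $C_\alpha/R=O_\epsilon(L\ln^\epsilon(\alpha\beta))$.
\end{corollary}

\begin{proof}
Take $\kappa$ as above; again we may assume $M\le\kappa C_\alpha$. Since
$e^tg(t)\ge\epsilon e^{t/2}/4$, condition~\eqref{eq:par} holds once
$2\ln(4/\epsilon)$ is added to the $\sigma$ and $\tau$ above. Then
$1/g(\sigma)=O_\epsilon(\ln^{1+\epsilon}(\alpha\beta))$, plus $O_\epsilon(\sqrt n)$
for all-pay. If $\beta\le n$, then $\kappa=O(L)$. If $\beta>n$, then
$\kappa\le130\beta$ and $n/h(\tau)=O_\epsilon(n\ln^{1+\epsilon}(1+\beta/n))$. Apply
Theorem~\ref{thm:upper}.\qed
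\end{proof}

\begin{remark}\label{rem:truthful}
With unrestricted payments, only the logarithm of $\alpha$ is lost, as
in~\cite{LTY,NV1}. Take the leader rule with scores equal to bids and $g$ uniform on
$[0,1+\ln\alpha]$. Charge $\int_0^{b_i}t\,dx_i(t,b_{-i})$, which makes a monotone
rule truthful~\cite{My}. For every value profile, the leader then pays at least
\[
\frac{v_{(2)}}4+\frac{V-v_{(2)}}{4(1+\ln\alpha)}\ge\frac{V}{4(1+\ln\alpha)} .
\]
\end{remark}

\subsection{Quasi-proportional Rules and Independent Types}

The same method gives two further results, proved in the appendices. In both,
$n\ge2$, $\alpha\ge1$ and $\beta\ge2$.

\begin{theorem}\label{thm:qp}
Let $1/\gamma=2\ln(60n^2\alpha^2\beta)$. Under either payment scheme, every
equilibrium of the quasi-proportional rule with exponent $\gamma$, in an environment
of $\env$, has $C_\alpha/R=O(n\ln(n\alpha\beta))$. This is $O(L)$ when
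$\beta\ge\max\{n^2,\alpha\}$.
\end{theorem}

\begin{theorem}\label{thm:ind}
In an environment of $\env$ with independent types, every equilibrium of the
winners-pay mechanism constructed for Theorem~\ref{thm:main}(b) has
$C_\alpha/R=O(\ln(\alpha\beta))$.
\end{theorem}

\section{Concluding Remarks}

For mechanisms that always allocate and charge bids, the answer to the many-buyers
question of~\cite{MMN} depends on the buyers' information. With independent types, a
winners-pay mechanism has a logarithmic guarantee that does not depend on $n$. With
correlated types and $\beta\ge n$, every rule loses a factor at least linear in $n$
in the worst case. When $\beta\ge\max\{n^2,\alpha\}$, no rule improves on the best
quasi-proportional guarantee by more than a constant factor.

Some questions remain. We have not optimized constants, and we do not show that our
equilibria are pure or unique. We do not know whether every prior-free winners-pay
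mechanism must lose a factor $\ln\beta$ for independent types. Finally,
Theorem~\ref{thm:lower} relies on a lone buyer receiving the item. It would be
interesting to know how much a winners-pay mechanism can recover by sometimes
refusing to sell to her.

\appendix

\section{Proof of Theorem~\ref{thm:qp}}

Let $T=1/\gamma>2$ and let $b^*$ be the highest bid. Define mass, $i_1$ and $i_2$ as
before. A highest bidder wins with probability at least $1/n$, so $\E b^*\le nR$.
The event $b^*>V/6$ therefore has mass at most $6nR$. Assume from now on that
$b^*\le V/6$.

Suppose $b_i$ and the highest other bid are positive and within a factor $e^{T+1}$
of each other. Then $x_i$ and $1-x_i$ are both at least
$e^{-\gamma(T+1)}/n\ge e^{-2}/n$, and one of them is at least $1/2$. Hence
\begin{equation}\label{eq:slope}
\frac{\partial x_i}{\partial\ln b_i}=\gamma x_i(1-x_i)\ge\frac1{15nT}.
\end{equation}

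If $b^*>0$ and both $i_1$ and $i_2$ bid at least $e^{-T}b^*$,
then~\eqref{eq:slope} holds throughout the $e$-raise of $i_1$. By
Lemma~\ref{lem:dev}, these outcomes have mass at most $30(e-1)nTR\le52nTR$.

For the other outcomes, use the floor with $\delta=\alpha e^{-T}\le1/2$. If $b^*=0$,
then $i_1$ gains at least $1/2$. Otherwise one of $i_1,i_2$ bids below $e^{-T}b^*$.
The floor lifts her bid to at least $e^{-T}V\ge6e^{-T}b^*$. The bid thus crosses the
interval $[e^{-T}b^*,e^{1-T}b^*]$, and by~\eqref{eq:slope} she gains at least
$1/(15nT)$. Since $M\le nW\le n\beta C_\alpha$, these outcomes have mass at most
\[
30nT\alpha\delta M\le30n^2\alpha^2\beta\,Te^{-T}C_\alpha
\le30n^2\alpha^2\beta\,e^{-T/2}C_\alpha=C_\alpha/2 .
\]
So $C_\alpha\le(12+104T)nR$. If $\beta\ge\max\{n^2,\alpha\}$, then $T=O(\ln\beta)$
and $\Phi(\beta)\ge\frac n2\ln\beta$, which gives the last claim.\qed

\section{Proof of Theorem~\ref{thm:ind}}

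Here $\kappa=\beta$, $\sigma=2\ln(32\alpha^2\beta)$ and $g(\sigma)=1/\sigma$.
Theorem~\ref{thm:upper} shows that $R>0$. The event $s^*>V/12$ has mass at most
$48R$. By Lemma~\ref{lem:leader}, the event that $s^*\le V/12$ and $i_1$ leads has
mass at most $14\sigma R+C_\alpha/4$. It remains to treat the outcomes where
$s^*\le V/12$ and $i_1$ does not lead.

Let $\omega_i$ consist of the type and bid of buyer $i$, together with $\xi_i$. The
$\omega_i$ are independent. For a present buyer, let $\pi_i$ be the probability,
given $\omega_i$, that she is not the leader.

\paragraph{Outcomes with $\pi_{i_1}>1/2$.}
Let $r=16R$, so that $\Pr[s^*\ge r]\le1/4$ by~\eqref{eq:top}. Let every buyer with
$v_i\ge2r$ deviate to $\max\{b_i,r\}$. By~\eqref{eq:dev},
$\E\sum_iv_i\Delta_i\le2r$. Fix $\omega_i$ with $v_i\ge2r$ and $\pi_i>1/2$. By
independence, with conditional probability at least $1/4$ buyer $i$ is not the
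leader and all other scores are below $r$. In that case she gains at least $1/4$.
Hence
\[
\E\sum_iv_i\one[v_i\ge2r,\ \pi_i>1/2]\le32r .
\]
Outcomes with $v_{i_1}<2r$ have mass at most $2r$. So the event $\pi_{i_1}>1/2$ has
mass at most $34r=544R$.

\paragraph{Outcomes with $\pi_{i_1}\le1/2$.}
Let $N_i$ be the event that $i$ is a present non-leader and $s^*\le v_i/12$. Let
$U_i\subseteq N_i$ be the event that she is also the runner-up. Fix $\omega_i$ with
$\pi_i\le1/2$. Let $a_j$ be the conditional probability that $j$ ranks above $i$
with a score of at most $v_i/12$. By independence and the union bound,
\[
\Pr[U_i\mid\omega_i]\ge(1-\pi_i)\sum_{j\ne i}a_j\ge\frac12\Pr[N_i\mid\omega_i].
\]
So the remaining outcomes have mass at most $2\,\E\sum_iv_i\one_{U_i}$.

Suppose $U_i$ occurs with $d_i\le\sigma$. The $e$-raise applies to $i$, and it makes
her the leader or reduces her gap by $1$. She gains at least $1/(4\sigma)$. Suppose
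instead that $U_i$ occurs with $d_i>\sigma$. The floor with $\delta=e^{-\sigma}/4$
gives her a positive score of at least $3e^{-\sigma}s^*$. She becomes the leader or
her gap falls below $\sigma-1$, so again she gains at least $1/(4\sigma)$.
Lemma~\ref{lem:dev} and~\eqref{eq:par} now give
\[
\E\sum_iv_i\one_{U_i}\le14\sigma R+2\sigma e^{-\sigma}W
\le14\sigma R+C_\alpha/16 .
\]
Adding all the masses, $C_\alpha\le(592+42\sigma)R+\frac38C_\alpha$. Hence
$C_\alpha/R=O(\sigma)=O(\ln(\alpha\beta))$.\qed

\end{document}
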